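\documentclass[]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[cm]{fullpage}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pr}{\mathbf{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Leb}{Leb}
\theoremstyle{plain}
\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}{\sc Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{\sc Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title{On estimation of the Hurst index of the solution of a mixed SDE\\ with a vanishing diffusion coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}
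\maketitle

\begin{abstract}
The Hurst index $H$ of a stochastic differential equation driven by independent Brownian and fractional Brownian motions is estimated from $n$ observations on a fixed interval. For $H>3/4$, consistent estimation is shown to be possible precisely on the paths that reach a zero of the Brownian coefficient. On all such paths one explicit estimator, which uses no knowledge of the coefficients, is strongly consistent and, after studentization, asymptotically normal. Its rate cannot be improved. At a simple zero this rate is $n^{(3-2H)/4}$ for every $H\in(1/2,1)$.

\bigskip\noindent{\small\emph{Keywords}: fractional Brownian motion, mixed stochastic differential equation, Hurst index, local time, optimal rate}
\end{abstract}

\section{Introduction}

A system with long memory is usually also exposed to memoryless shocks. The standard continuous time model with both features is a mixed stochastic differential equation (SDE)
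\begin{equation}\label{e:sde}
X_t=x_0+\int_0^t f(X_s)\dd s+\int_0^t\sigma(X_s)\dd W_s+\int_0^t g(X_s)\dd B^H_s,\qquad t\in[0,1].
\end{equation}
Here $W$ is a Brownian motion, $B^H$ is an independent fractional Brownian motion (fBm) with Hurst index $H\in(1/2,1)$, and the last two integrals are those of It\^o and Young. We want to recover $H$ from $X_{1/n},X_{2/n},\dots,X_1$ when $f$, $\sigma$ and $g$ are unknown. The obstacle is that the Brownian term is the rougher one and hides the fractional term. Cheridito \cite{Ch} proved that for $H>3/4$ and $c\ne0$ the laws of $B^H+cW$ and $cW$ on $C[0,1]$ are equivalent. With constant coefficients, therefore, an index above $3/4$ cannot be estimated consistently.

We show that for equation \eqref{e:sde} the answer depends on the path. If $1/\sigma(X)$ stays bounded, the barrier at $3/4$ persists. If the path reaches a zero of $\sigma$, the barrier disappears, and below $3/4$ the rate of estimation improves by a power of $n$. The reason is that the fractional noise is exposed whenever $|\sigma(X_t)|\le n^{1/2-H}$. Near a simple zero this happens for about $n^{3/2-H}$ observations. They form a vanishing fraction of the sample, but they determine the rate. Our estimator finds them without knowing $H$ or the zeros, and we impose no condition on the zero set.

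The case $\sigma\equiv0$ was studied, among others, in \cite{BL}, \cite{KS} and \cite{GIST}. Our starting point is the paper of Kubilius and Skorniakov \cite{KS}. They remove an unknown coefficient by dividing by a local sum of squared second differences, assuming that this coefficient stays away from zero along the path. We divide by the square of such a sum, and use it to find the places where the coefficient of the roughest noise does vanish. For mixed models with constant coefficients and $H<3/4$, estimators were given in \cite{DMS}. The optimal rate there is $n^{3/2-2H}$, see \cite{CDM} and \cite{LAN}. Chong, Delerue and Mies \cite{CDM} allow stochastic volatilities and show that correlation between the two noises makes every $H$ identifiable. Chigansky and Kleptsyna \cite{CK} estimate $H>3/4$ by letting the Brownian intensity tend to zero or the horizon to infinity. Here the noises are independent, and both the equation and the horizon are fixed. We know of no earlier consistent estimator of $H>3/4$ in this setting with $\sigma\not\equiv0$.

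Several tools are borrowed. Lagged products of increments remove the martingale part, as in \cite{CDM}. Inverse square weights are familiar from volatility estimation under noise \cite{Re}. The lower bound writes the score as a Gaussian divergence, following Gobet \cite{Go}, and moves $H$ and the scale together, following \cite{BF}.

Section \ref{s:results} states the results, and Section \ref{s:prelim} collects facts on fBm, the equation and its local time. The theorems are proved in Sections \ref{s:first}--\ref{s:lower}. Section \ref{s:examples} gives two examples.

\section{Main results}\label{s:results}

Throughout, $x_0$ is deterministic and the following hypothesis holds:
\[
\mathbf{(A)}\qquad f,\sigma,g\ \text{are smooth and bounded with all their derivatives, and}\ \inf g>0.
\]
Equation \eqref{e:sde} then has a unique solution (see \cite{Ku}, \cite{GN}). Put
\[
\cZ=\{x:\sigma(x)=0\},\qquad \cK=\{X_t:t\in[0,1]\},\qquad \cD=\{\cK\cap\cZ\ne\varnothing\}.
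\]
The event $\cD$ has positive probability whenever $\cZ\neq\varnothing$ (see Subsection \ref{ss:eq}).

Let $t_i=i/n$, $m=\lfloor\sqrt n\ln n\rfloor$ and $\Lambda_j=\{jm,\dots,jm+m-8\}$ for $0\le j<\lfloor n/m\rfloor$. For $r=1,2$ define
\[
D^r_iX=X_{t_{i+2r}}-2X_{t_{i+r}}+X_{t_i},\qquad
R_j=\frac1m\sum_{i\in\Lambda_j}(D_i^1X)^2,\qquad
Q_{r,j}=\sum_{i\in\Lambda_j}D^r_iX\,D^r_{i+2r}X .
\]
Sums over $j$ run over $1\le j<\lfloor n/m\rfloor$. With $U_r=\sum_jQ_{r,j}/R_{j-1}^2$, the estimator and its standard error are
\[
\widehat H_n=\frac1{\ln4}\ln\Big|\frac{U_2}{U_1}\Big|,\qquad
S_n=\frac1{|U_2|\ln4}\bigg(\sum_j\frac{\big(Q_{2,j}-4^{\widehat H_n}Q_{1,j}\big)^2}{R_{j-1}^4}\bigg)^{1/2}.
\]
They may be given any value where these expressions are undefined.

\begin{theorem}\label{t:dich}
\emph{(i)} For every $H\in(1/2,1)$, $\widehat H_n\to H$ a.s.\ on $\cD$. If $H<3/4$, this also holds a.s.\ on $\cD^c$.

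\emph{(ii)} Let $H>3/4$. On the set of paths in $C[0,1]$ that avoid $\cZ$, the law of $X$ is equivalent to the law of the solution of $\mathrm dX=\sigma(X)\dd W$, $X_0=x_0$.
\end{theorem}

Thus two equations with the same $x_0$ and $\sigma$ and with different indices above $3/4$ have laws that are singular on $\cD$ and equivalent on $\cD^c$. In particular, no estimator is consistent on $\cD^c$ for both.

The rates are described by two effective sample sizes. For a compact interval $K$ put
\[
N_n(K)=n\int_K\frac{\mathrm dx}{\big(1+n^{2H-1}\sigma^2(x)\big)^2},\qquad
\overline N_n(K)=n\int_K\frac{\mathrm dx}{1+n^{2H-1}\sigma^2(x)} .
\]
Let $\varphi_H$ be the spectral density of $(B^H_{i+1}-B^H_i)_i$, normalized to have mean $1$ on $[-\pi,\pi]$. Denote
\begin{gather*}
\rho=-\tfrac12\big(4^{2H}-4\cdot3^{2H}+6\cdot2^{2H}-4\big),\qquad v(u,y)=2u^2+(4-4^H)y^2,\\
q(u,y)=\frac1\pi\int_{-\pi}^\pi\big(\psi_2(\lambda)-4^H\psi_1(\lambda)\big)^2\big(u^2+y^2\varphi_H(\lambda)\big)^2\dd\lambda,\qquad
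\psi_r(\lambda)=\cos(2r\lambda)\frac{|e^{\mathrm ir\lambda}-1|^4}{|e^{\mathrm i\lambda}-1|^2}.
\end{gather*}
We have $\rho<0$, because the fourth derivative of $x^{2H}$ is positive on $(0,\infty)$. The ratio $q/v^2$ lies between two positive constants. Let $L_t(z)$ be the occupation density of $X$ on $[0,t]$ (Lemma \ref{l:lt}), and let $\cN$ be a standard normal variable independent of $(W,B^H)$.

\begin{theorem}\label{t:main}
On $\cD$, and also on $\cD^c$ if $H<3/4$,
\[
\frac{\widehat H_n-H}{S_n}\longrightarrow\cN\quad\text{stably in law},
\]
and both $S_n^2N_n(\cK)$ and its reciprocal are bounded in probability. On the event that the zeros of $\sigma$ in $\cK$ have finite orders, the largest being $k\ge1$,
\begin{equation}\label{e:mixed}
n^{\frac12-\frac{2H-1}{4k}}\big(\widehat H_n-H\big)\longrightarrow\frac{\sqrt{\cA}}{4^H|\rho|\,\cB\ln4}\,\cN\quad\text{stably in law}.
\end{equation}
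Here, with $c_z=\sigma^{(k)}(z)/k!$ and with sums over the zeros of order $k$ in $\cK$,
\[
\cA=\sum_zL_1(z)\int_\R\frac{q(c_zx^k,g(z))}{v^4(c_zx^k,g(z))}\dd x,\qquad
\cB=\sum_zL_1(z)\int_\R\frac{g^2(z)}{v^2(c_zx^k,g(z))}\dd x .
\]
Both variables are a.s.\ positive on this event.
\end{theorem}

Let $P_{n,\theta}$ be the law of $(X_{t_1},\dots,X_{t_n})$ when $(H,g)$ is replaced by $(H+\theta,n^\theta g)$. For the values of $\theta$ below, $n^\theta\to1$.

\begin{theorem}\label{t:lower}
Let the compact interval $K$ contain a zero of $\sigma$ and have $x_0$ in its interior. There is a constant $C$ such that, uniformly in $|\theta|\le\overline N_n(K)^{-1/2}$,
\begin{equation}\label{e:tv}
\sup_{A\subset K^n}|P_{n,\theta}(A)-P_{n,0}(A)|\le C|\theta|\,\overline N_n(K)^{1/2}+o(1).
\end{equation}
Hence, for any estimators $\widetilde H_n$, any Borel sets $A_n\subset K^n$ and $\theta_n=c\overline N_n(K)^{-1/2}$ with $0<c\le1$,
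\[
\sum_{\theta\in\{0,\theta_n\}}P_{n,\theta}\big(A_n\cap\{|\widetilde H_n-H-\theta|\ge\theta_n/2\}\big)\ge P_{n,0}(A_n)-Cc-o(1).
\]
Moreover, $\limsup_nN_n(K)/\overline N_n(K)>0$ always, and $N_n(K)\asymp\overline N_n(K)$ if the zeros in $K$ have finite orders or $\Leb(K\cap\cZ)>0$.
\end{theorem}

So, whatever the zero set, the rate of $\widehat H_n$ on $\cD$ cannot be improved, locally uniformly in the parameters, by a factor tending to infinity.

\begin{remark}
We do not claim that the variance in \eqref{e:mixed} is minimal. On $\cD^c$, Theorem \ref{t:main} gives the known rate $n^{3/2-2H}$ for $H<3/4$. The single value $H=3/4$ is not treated on $\cD^c$.
\end{remark}

\section{Preliminaries}\label{s:prelim}

We write $B=B^H$ and solve \eqref{e:sde} on $[0,2]$. The letters $c,C$ denote positive constants that may change from line to line, and $\|\cdot\|_p$ is the norm of $L^p(\pr)$.

\subsection{Some facts on fBm}

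We use the Mandelbrot--Van Ness representation
\begin{equation}\label{e:mvn}
B_t=c_H\int_{-\infty}^t\big[(t-u)^{H-1/2}-(-u)_+^{H-1/2}\big]\dd V_u ,
\end{equation}
where $V$ is a two-sided Brownian motion independent of $W$. Let $(\cF_t)$ be the usual filtration of $(W,V)$, and let $\cG_t$ be $\cF_t$ enlarged by the whole path of $V$. Then $W$ is a $(\cG_t)$-Brownian motion. Write
\[
B_{s+t}-B_s=\widetilde B^s_t+\ell^s_t,\qquad \widetilde B^s_t=c_H\int_s^{s+t}(s+t-u)^{H-1/2}\dd V_u .
\]
The process $\widetilde B^s$ is independent of $\cF_s$, and $\ell^s$ is $\cF_s$-measurable. By It\^o's isometry,
\begin{equation}\label{e:ell}
\|\ell^s_t\|_p\le C_pt^H,\qquad\|\partial_t^2\ell^s_t\|_p\le C_pt^{H-2}.
\end{equation}
The next lemma holds for all $s$ simultaneously, so it can be used at a hitting time.

\begin{lemma}\label{l:scales}
There is a constant $C_0$ such that a.s., for every $s\in[0,1]$,
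\[
\limsup_{r\downarrow0}\,r^{-1}\Leb\{t\in[0,r]:|\ell^s_t|\le C_0t^H\}>0 .
\]
\end{lemma}
\begin{proof}
The inequality $(t+u)^{H-1/2}-u^{H-1/2}\le tu^{H-3/2}$ gives $0\le\E\,\ell_1^s\ell_t^s\le Ct$. Thus the stationary Gaussian process $x\mapsto e^{Hx}\ell^s_{e^{-x}}$ has covariance $O(e^{-(1-H)|x|})$. Let $\Theta_k(s)$ be the integral of its square over $[0,k]$. Its covariance operator on $L^2[0,k]$ has norm at most $C$ and trace at most $Ck$, so $\E\exp(c\,\Theta_k(s))\le e^{Ck}$. By the Borel--Cantelli lemma, a.s.\ for large $k$ we have $\Theta_k(s)\le Ck$ at all points $s$ of a grid of mesh $e^{-3k}$ in $[0,1]$.

Integration by parts in $\widetilde B^s_t$ shows that $s\mapsto\ell^s_t$ is a.s.\ $1/3$-H\"older, uniformly in $t\le1$. Moving $s$ to the grid therefore changes $\Theta_k(s)^{1/2}$ by $o(1)$. Hence $\limsup_k\Theta_k(s)/k\le C_1$ for all $s$, with a constant $C_1$. If the upper limit in the lemma were zero for some $s$, the set in question would also have logarithmic density zero, and then $\liminf_k\Theta_k(s)/k\ge C_0^2$. It suffices to take $C_0^2>C_1$.
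\end{proof}

\subsection{Properties of the solution}\label{ss:eq}

Let $G'=1/g$ and $Y=G(X)$. The map $G$ is a bi-Lipschitz diffeomorphism, and It\^o's formula gives
\begin{equation}\label{e:Y}
\mathrm dY=b(Y)\dd t+a(Y)\dd W+\mathrm dB,\qquad a\circ G=\frac\sigma g,\quad b\circ G=\frac fg-\frac{\sigma^2g'}{2g^2}.
\end{equation}
Given $V$, the process $Y-B$ solves an It\^o equation with smooth bounded coefficients. In particular, $\E[(Y_1-B_1)^2\mid V]\le C$, while $B_1$ is unbounded in both directions. So $X$ reaches any given point with positive probability. The Jacobian of \eqref{e:Y} is
\[
J_t=\exp\Big(\int_0^ta'(Y)\dd W+\int_0^t\big(b'-\tfrac12a'^2\big)(Y)\dd u\Big).
\]

We also need a pathwise description. Fix H\"older exponents $\alpha\in(1/3,1/2)$ and $\beta<H$ with $\alpha+\beta>1$. Since $W$ is scalar and all cross integrals are Young integrals, $(t,W,B)$ has a canonical geometric rough path lift, which is locally Lipschitz in $(W,B)\in C^\alpha\times C^\beta$. We apply the continuity and differentiability theorems for rough differential equations \cite[Chapters 10, 11]{FV} to the Stratonovich form of \eqref{e:Y}. They show that $(Y,J,J^{-1})\in C^\alpha$ is a locally Lipschitz function of $(t,W,B)$, uniformly in the initial point. It is smooth along $C^\beta$ perturbations, and the derivative of $Y_t$ in the direction $(h^W,h^B)$ equals
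\begin{equation}\label{e:duh}
\int_0^tJ_tJ_u^{-1}\big(a(Y_u)\dd h^W_u+\mathrm dh^B_u\big).
\end{equation}

For $0\le s<t\le2$ put $\eta=(V_t-V_s)/\sqrt{t-s}$. Let $\partial$ denote differentiation in $\eta$, with $W$ and the component of $V$ independent of $\eta$ kept fixed.

\begin{lemma}\label{l:dens}
For an integrable function $\Phi\ge0$ and a random variable $F\ge0$ that is absolutely continuous in $\eta$,
\[
\E[F\Phi(Y_t)\mid\cF_s]\le C(t-s)^{-H}\,\E[F^2+(\partial F)^2\mid\cF_s]^{1/2}\int_\R\Phi .
\]
\end{lemma}
\begin{proof}
For $u\in[s,t]$ we have $\partial B_u=\kappa_u:=c(t-s)^{-1/2}(u-s)^{H+1/2}$. Therefore
\[
\partial Y_t=\int_s^tJ_tJ_u^{-1}\dd\kappa_u>0,\qquad
\partial^2Y_t=\int_s^tJ_tJ_u^{-1}\,\partial\ln(J_t/J_u)\dd\kappa_u .
\]
By the formula for $J$ and the Burkholder--Davis--Gundy (BDG) inequality, conditionally on $\cG_s$ and in every $L^p$,
\begin{equation}\label{e:der}
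(\partial Y_t/\kappa_t)^{\pm1}=1+O(\sqrt{t-s}),\qquad \partial^2Y_t/\kappa_t=O(\sqrt{t-s}),
\end{equation}
with deterministic constants. Gaussian integration by parts in $\eta$ gives
\begin{equation}\label{e:ibp}
\E[F\Phi(Y_t)\mid\cF_s]=\E\bigg[\Big(\int_{-\infty}^{Y_t}\Phi\Big)\Big(\frac{\eta F-\partial F}{\partial Y_t}+\frac{F\,\partial^2Y_t}{(\partial Y_t)^2}\Big)\,\bigg|\,\cF_s\bigg].
\end{equation}
Since $\kappa_t=c(t-s)^H$, H\"older's inequality completes the proof.
\end{proof}

\subsection{Local time}

Part (i) below is the classical second moment construction (see \cite{GH}).

\begin{lemma}\label{l:lt}
\emph{(i)} For each $t$ there is a bounded continuous map $z\mapsto L_t(z)\in L^2(\pr)$ such that $\int_0^t\Phi(X_s)\dd s=\int\Phi(z)L_t(z)\dd z$ for integrable $\Phi$. For a finite measure $\nu$, the increasing process $\int L_t\dd\nu$ has a continuous version.

\emph{(ii)} For each $z\in\cZ$, $L_1(z)>0$ a.s.\ on $\{z\in\cK\}$.

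\emph{(iii)} Almost surely, either $\Leb(\cK\cap\cZ)>0$ or neither endpoint of $\cK$ lies in $\cZ$.
\end{lemma}
\begin{proof}
It suffices to prove the corresponding statements for $Y$ and $a$. We keep the same notation.

(i) Let $0<s<t$, and regard $(Y_s,Y_t)$ as a function of the two variables $\eta$ attached to $[0,s]$ and $[s,t]$. Its derivatives of all orders have all moments. Its Jacobian matrix is triangular, so by \eqref{e:der} the determinant has all negative moments. Repeated integration by parts shows that $(Y_s,Y_t)$ has a continuous density $p_{s,t}$. By Lemma \ref{l:dens}, $p_{s,t}\le Cs^{-H}(t-s)^{-H}$, and this bound is integrable in $(s,t)$.

By dominated convergence, $\int_0^t\Phi_l(Y_s)\dd s$ is Cauchy in $L^2$ for any approximate identity $(\Phi_l)$ at $z$. Its limit satisfies $\E L_t(z)L_t(z')=\int_0^t\int_0^tp_{u,u'}(z,z')\dd u\dd u'$, which is bounded and continuous in $(z,z')$. The occupation formula follows by mollification. The same bound shows that the expected sum of squared increments of $\int L_t\dd\nu$ over a partition tends to zero with the mesh. So this process has no jumps.

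(ii) Let $\tau$ be the hitting time of $z$. Since $Y_1$ has a density, $\pr(\tau=1)=0$. Work conditionally on $\cF_\tau$, on $\{\tau<1\}$. By the strong Markov property of $(W,V)$, the preceding arguments apply from time $\tau$. Thus $\Delta_r=L_{\tau+r}(z)-L_\tau(z)$ has second moment at most $Cr^{2-2H}$ and mean $\int_0^rp_t(z)\dd t$, where $p_t$ is the conditional density of $Y_{\tau+t}$.

Since $|a(y)|\le C|y-z|$ and $\ell^\tau_t=O(t^\beta)$, we have $Y_{\tau+t}-z=\widetilde B^\tau_t+\ell^\tau_t+O(t)$ in conditional $L^2$. The variable $t^{-H}\widetilde B^\tau_t$ has a fixed centered normal density $\phi$. So \eqref{e:der} and \eqref{e:ibp} give, as $t\downarrow0$,
\[
t^Hp_t(z)=\frac{t^H}{\kappa_{\tau+t}}\E\big[\eta\,\1\{\widetilde B^\tau_t+\ell^\tau_t>0\}\mid\cF_\tau\big]+o(1)=\phi(t^{-H}\ell^\tau_t)+o(1).
\]
By Lemma \ref{l:scales}, the mean of $\Delta_r$ is at least a positive multiple of $r^{1-H}$ along a sequence $r\downarrow0$. The Cauchy--Schwarz inequality then bounds $\pr(\Delta_r>0\mid\cF_\tau)$ away from zero along this sequence. Hence the event $\{\Delta_r>0\text{ for all }r>0\}$ has positive conditional probability. By Blumenthal's law for the Brownian increments after $\tau$, this probability is one.

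(iii) Take $\eta=V_1$. The variable $\max_{[0,1]}Y$ is locally Lipschitz in $\eta$. Where it exceeds $Y_0$, its derivative is positive for a.e.\ $\eta$, because $\partial Y_u>0$ for $u>0$. Its law is therefore absolutely continuous off $Y_0$, and the same holds for the minimum. By Lebesgue's density theorem, an endpoint of $\cK$ that lies in $\cZ\setminus\{Y_0\}$ is a.s.\ a density point of $\cZ$. In that case $\Leb(\cK\cap\cZ)>0$.

If $Y_0\in\cZ$, then $\|\sup_{u\le t}|Y_u-Y_0-B_u|\|_p\le C_pt$, so $Y_t-Y_0=B_t+o(t^H)$ a.s. By the law of the iterated logarithm for fBm, $Y_0$ is then not an endpoint.
\end{proof}

\subsection{Stable limit theorem}\label{ss:jacod}

Put $\delta=m/n$, $s_j=j\delta$ and $\E_j=\E[\,\cdot\mid\cF_{s_j}]$. We use Jacod's theorem \cite[Theorem 3.2]{Ja}, which in the Brownian filtration $(\cF_t)$ has the following consequence. Let $\xi_j=\xi_{n,j}$ be $\cF_{s_{j+1}}$-measurable, with $\E_j\xi_j=0$, and conditionally uncorrelated with the increments of $W$ and $V$ over $[s_j,s_{j+1}]$. Suppose that, in probability,
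\[
\sum_j\E_j\xi_j^4\to0,\qquad\sum_{s_j\le t}\E_j\xi_j^2\to\cA_t\quad\text{for each }t\in[0,1],
\]
where $(\cA_t)$ is continuous. Then $\sum_j\xi_j\to\sqrt{\cA_1}\,\cN$ stably in law.

\section{Proof of Theorem \ref{t:dich}}\label{s:first}

Multiplying all second differences by $n^H$ changes neither $\widehat H_n$ nor $S_n$. In this section and the next, $R_j$, $Q_{r,j}$ and $U_r$ are computed from these rescaled differences. Put
\[
\eps=n^{1/2-H},\quad\gamma=\frac{1-H}2,\quad u_j=\frac{\sigma(X_{s_j})}\eps,\quad g_j=g(X_{s_j}),\quad v_j=v(u_j,g_j),\quad T_j=\sum_{i\in\Lambda_j}g^2(X_{t_i}).
\]
Note that $v_j\ge c$. For arrays of random variables, $\xi\prec\zeta$ or $\xi=O_\prec(\zeta)$ means that $\|\xi/\zeta\|_p\le C_{p,\lambda}n^\lambda$ for all $p\ge1$ and $\lambda>0$, uniformly in the indices. By the Borel--Cantelli lemma, the maximum of $|\xi/\zeta|$ over polynomially many indices is then a.s.\ $O(n^\lambda)$ for every $\lambda>0$.

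\begin{lemma}\label{l:block}
\emph{(i)} We have $\sup_{s_j\le t\le s_{j+2}}|X_t-X_{s_j}|\prec n^{-\gamma}\eps\sqrt{v_j}$, and $\max_j|R_{j-1}/v_j-1|\to0$ a.s.

\emph{(ii)} There is a decomposition into $\cF_{s_{j+1}}$-measurable terms
\[
Q_{r,j}=r^{2H}\rho\,T_j+F_{r,j}+\mu_{r,j}+v_je_{r,j},
\]
where $\E_jF_{r,j}=\E_j\mu_{r,j}=0$ and
\[
\E_j|F_{r,j}|^p\le C_p(\sqrt m\,v_j)^p,\qquad\mu_{r,j}\prec n^{-\gamma}\sqrt m\,v_j,\qquad\|e_{r,j}\|_p\le C_p .
\]
Given $\cF_{s_j}$, the variable $F_{r,j}$ is uncorrelated with the later increments of $(W,V)$. Uniformly in $j$ and $\omega$,
\[
\E_j(F_{2,j}-4^HF_{1,j})^2=m\,q(u_j,g_j)(1+o(1)).
\]
\end{lemma}
\begin{proof}
\emph{Step 1.} The variable $\varsigma=\eps\sqrt{v_j}$ is $\cF_{s_j}$-measurable and comparable with $|\sigma(X_{s_j})|+\eps$. Apply the BDG inequality to \eqref{e:Y}, conditionally on $\cG_{s_j}$, and use $|a(Y_t)|\le C\varsigma+C|Y_t-Y_{s_j}|$. For large $n$ the last term can be absorbed, so
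\[
\Big\|\varsigma^{-1}\sup_{s_j\le t\le s_{j+2}}|X_t-X_{s_j}|\Big\|_p\le C_p\big(\delta^{1/2}+\delta^H/\eps\big)\prec n^{-\gamma}.
\]
This is the first claim. A second application gives, for $s<t$ in the same interval,
\begin{equation}\label{e:incr}
\Big\|\frac{X_t-X_s}{\varsigma(t-s)^{1/2}+(t-s)^H}\Big\|_p\le C_p .
\end{equation}

Write $d_i=n^HD_i^r$, $d_i^+=n^HD^r_{i+2r}$, $M=\int_0^\cdot\sigma(X)\dd W$ and $\bar X=\sigma(X_{s_j})W+g_jB$. Rescale $[t_i,t_{i+8}]$ to unit length. By \eqref{e:incr} and Kolmogorov's criterion, the $\alpha$-H\"older seminorm of $X$ there is $O_\prec(n^{-H}\sqrt{v_j})$, and the $\beta$-H\"older seminorm of $B$ is $O_\prec(n^{-H})$. Second differences annihilate a constant drift. Hence the Love--Young inequality yields
\begin{equation}\label{e:young}
d_iX=d_iM+g(X_{t_i})\,d_iB+O_\prec(n^{-H}\sqrt{v_j}),\qquad i\in\Lambda_j .
\end{equation}
The first claim and the BDG inequality give
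\begin{equation}\label{e:freeze}
d_iM-\sigma(X_{s_j})\,d_iW\prec n^{-\gamma}\sqrt{v_j},\qquad g(X_{t_i})-g_j\prec n^{-\gamma}.
\end{equation}
Both displays also hold with $d_i^+$ in place of $d_i$.

The second differences of $W$ and $B$ are stationary Gaussian sequences with summable covariances. So, for $r=1$, we have $m^{-1}\sum_{\Lambda_j}(d_i\bar X)^2=v_j(1+O_\prec(m^{-1/2}))$. Consequently $R_j/v_j-1\prec n^{-\gamma}$. The first claim also gives $v_{j+1}/v_j-1\prec n^{-\gamma}$. This proves (i).

\emph{Step 2.} Let $\phi_i=g^2(X_{t_i})-g_j^2$, and define $\pi_i$ by
\[
\big(d_iM+g(X_{t_i})d_iB\big)\big(d_i^+M+g(X_{t_i})d_i^+B\big)=d_i\bar X\,d_i^+\bar X+\pi_i+\phi_i\,d_iB\,d_i^+B .
\]
By \eqref{e:young}, the sum of the left-hand side over $\Lambda_j$ is $Q_{r,j}+O_\prec(\eps v_j)$.

Each term of $\pi_i$ contains a second difference of $M$ or $W$. The operators $d_i$ and $d_i^+$ act on non-overlapping intervals, and $B$ is $\cG_0$-measurable. Therefore $\E[\pi_i\mid\cG_{t_i}]=0$. Moreover, $\pi_i$ is $\cF_{t_{i+8}}$-measurable, and $\pi_i\prec n^{-\gamma}v_j$ by \eqref{e:freeze}. Burkholder's inequality, applied in each residue class modulo $8$, shows that $\mu_{r,j}=\sum_{\Lambda_j}\pi_i$ has the stated properties.

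Next, put $\vartheta_i=d_iB\,d_i^+B-r^{2H}\rho$. These variables are centered, and a sum of $l$ consecutive ones is $O_\prec(\sqrt l)$. Let $i(l)=jm+2^l\lfloor(i-jm)/2^l\rfloor$ and write $\phi_i=\sum_{2^l\le m}(\phi_{i(l)}-\phi_{i(l+1)})$. The $l$-th term is constant on each of $O(m2^{-l})$ runs of at most $2^l$ indices. By \eqref{e:incr}, it is $O_\prec\big((\varsigma+\delta^{H-1/2})\sqrt{2^l/n}\big)$. Summing over the runs and the $O(\ln n)$ values of $l$, we get
\[
\sum_{i\in\Lambda_j}\phi_i\vartheta_i\prec(\varsigma+\delta^{H-1/2})\frac m{\sqrt n}\prec\sqrt{\eps v_j}.
\]
We have shown that
\[
Q_{r,j}=r^{2H}\rho\,T_j+\sum_{i\in\Lambda_j}\big(d_i\bar X\,d_i^+\bar X-r^{2H}\rho g_j^2\big)+\mu_{r,j}+O_\prec(\sqrt\eps\,v_j).
\]

\emph{Step 3.} In the last sum replace $B_{s_j+\cdot}-B_{s_j}$ by $\widetilde B^{s_j}$, subtract the conditional mean, and call the result $F_{r,j}$. By \eqref{e:ell}, the part removed from $d_iB$ has $L^p$ norm at most $C_p(1+i-jm)^{H-2}$, which is summable in $i$. So the sum changes by $v_j$ times a variable bounded in every $L^p$. This gives the decomposition.

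The variable $F_{r,j}$ is a combination, with coefficients $u_j^2$, $u_jg_j$ and $g_j^2$, of three variables of the second Wiener chaos. They are independent of $\cF_{s_j}$ and have variances $O(m)$. The moment bounds and the orthogonality follow.

Finally, a Toeplitz quadratic form with symbol $\psi$ in $m$ terms of a stationary Gaussian sequence with spectral density $\varphi$ has variance asymptotic to $\frac m\pi\int\psi^2\varphi^2$. Here $\psi=\psi_2-4^H\psi_1$ and $\varphi=u_j^2+g_j^2\varphi_H$, and the formula follows from Wick's theorem and the summability of the covariances of the second differences. The replacement above changes the standard deviation by $O(v_j)$ only. The convergence is uniform because the variance is a quadratic form in the three coefficients.
\end{proof}

\noindent\emph{Proof of Theorem \ref{t:dich}.} (i) Put
\[
I_n=m\sum_jv_j^{-2},\qquad w_j=R_{j-1}^{-2}\1\{R_{j-1}\ge v_j/2\}.
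\]
The weight $w_j\le4v_j^{-2}$ is $\cF_{s_j}$-measurable. By Lemma \ref{l:block}(i), a.s.\ for large $n$ we have $U_r=\sum_jw_jQ_{r,j}$ and $\sum_jw_jT_j\asymp I_n$.

Consider a sum $\sum_j\sqrt m\,v_j^{-1}\xi_j$ with martingale differences $\xi_j\prec1$. For $l\ge0$, keep only the terms with $m\sum_{1\le i\le j}v_i^{-2}\le2^l$. This selection is predictable, and the resulting martingale has quadratic variation at most $2^l\max_j\xi_j^2$. By Burkholder's inequality it is $O_\prec(2^{l/2})$. Since $I_n\le Cn$, only $O(\ln n)$ values of $l$ are needed, and the full sum is $O_\prec(1+\sqrt{I_n})$. Thus
\begin{equation}\label{e:mart}
\sum_jw_jF_{r,j}\prec1+\sqrt{I_n},\qquad\sum_jw_j\mu_{r,j}\prec n^{-\gamma}(1+\sqrt{I_n}).
\end{equation}
By the Cauchy--Schwarz inequality,
\begin{equation}\label{e:rem}
\Big\|I_n^{-1/2}\sum_jw_jv_je_{r,j}\Big\|_p\le4\,\Big\|\Big(\frac1m\sum_je_{r,j}^2\Big)^{1/2}\Big\|_p\le C_p\frac{\sqrt n}m\longrightarrow0 .
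\end{equation}
So $U_r/\sum_jw_jT_j\to r^{2H}\rho\ne0$, and hence $\widehat H_n\to H$, a.s.\ on the event that $I_n$ grows at least like a power of $n$.

For $H<3/4$ this always happens, because $I_n\ge cn\eps^4=cn^{3-4H}$. On $\cD$, the process $\sigma(X)$ vanishes somewhere in one of the intervals $[s_j,s_{j+2}]$, $0\le j<\lfloor n/m\rfloor$. Lemma \ref{l:block}(i) then gives $|u_j|=o(\sqrt{v_j})$, so $v_j\le C$. If $j=0$, then also $v_1\le C$. Therefore $I_n\ge cm$ for large $n$.

(ii) A path that avoids $\cZ$ stays in a compact interval free of zeros. We may change $\sigma$ outside such an interval, and so assume that $|a|\ge2c$ for some $c>0$. Let $W',W''$ be Brownian motions, independent of each other and of $B$, and solve
\[
\mathrm dY'=b(Y')\dd t+\sqrt{a^2(Y')-c^2}\dd W''+\mathrm d(B+cW'),\qquad Y'_0=Y_0 .
\]
The process $\int a(Y')^{-1}\big(\sqrt{a^2(Y')-c^2}\dd W''+c\dd W'\big)$ is a Brownian motion in a filtration that contains $B$ at time zero. It is thus independent of $B$, and $Y'$ has the same law as $Y$.

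On the other hand, the law of $Y'$ is the image of the law of $B+cW'$ under a fixed Markov kernel. By Cheridito's theorem, replacing $B+cW'$ with $cW'$ gives an equivalent law. This is the law of the diffusion $\mathrm dY=b(Y)\dd t+a(Y)\dd W$. Apply $G^{-1}$ and remove the bounded drift by Girsanov's theorem. \qed

\section{Proof of the main Theorem}\label{s:main}

\emph{Step 1. Localization.} We cover $\cD$, up to a null set, by countably many events $\Omega'=\{K'\subset\cK\subset K\}$. Here $K'$ and $K$ are nondegenerate compact intervals with rational endpoints such that
\begin{equation}\label{e:KK}
K'\cap\cZ\ne\varnothing,\qquad N_n(K')\asymp N_n(K).
\end{equation}
To see that this is possible, note that $N_n(K')\ge cn\eps$ whenever $K'$ contains a zero, since $\sigma$ is Lipschitz. If $\Leb(\cK\cap\cZ)>0$, choose $K'$ with $\Leb(K'\cap\cZ)>0$. Then both sample sizes are of order $n$. Otherwise Lemma \ref{l:lt}(iii) lets us choose the closure of $K\setminus K'$ free of zeros, and then $N_n(K)-N_n(K')=O(n\eps^4)$.

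If $H<3/4$, we cover $\cD^c$ by events of the same form with $K\cap\cZ=\varnothing$. There $N_n(K')\asymp N_n(K)\asymp n\eps^4$.

It suffices to prove the theorem on each $\Omega'$. Fix one and put $N=N_n(K)$. In all cases $N$ grows at least like a power of $n$, and
\begin{equation}\label{e:small}
\varkappa_n:=\frac mN\sup_{x\in K}v^{-2}\big(\sigma(x)/\eps,g(x)\big)\longrightarrow0 .
\end{equation}
Indeed, $\varkappa_n\le Cm\,n^{H-3/2}$ if $K$ contains a zero, and $\varkappa_n\le Cm/n$ otherwise.

\emph{Step 2. Limits of the weighted sums.} The functions $\Phi_1=q/v^4$ and $\Phi_2(u,y)=y^2/v^2(u,y)$ are comparable with $(1+u^2)^{-2}$ for $y$ in the range of $g$. So the measures
\[
\nu_{l,n}(\mathrm dx)=\frac nN\,\1_K(x)\,\Phi_l\big(\sigma(x)/\eps,g(x)\big)\dd x,\qquad l=1,2,
\]
have bounded mass, and their mass on $K'$ is bounded away from zero. Every subsequence has a further subsequence along which $\nu_{l,n}\to\nu_l$ weakly. We argue along it. As $K'$ is closed, $\nu_l(K')>0$.

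Let $\tau$ be the exit time of $X$ from $K$, and let $\chi_j$ be the indicator that $X_t\in K$ for all $t\le s_j$. By Lemma \ref{l:block}(i) and the homogeneity of $q$ and $v$, a.s.
\[
\Phi_l\big(\sigma(X_t)/\eps,g(X_t)\big)=\Phi_l(u_j,g_j)(1+o(1))\quad\text{uniformly in $j$ and }t\in[s_j,s_{j+1}].
\]
We may therefore replace sums over blocks by time integrals; the end blocks contribute $O(\varkappa_n)$. By Lemma \ref{l:lt}(i), $\int L_t\dd\nu_{l,n}\to\int L_t\dd\nu_l$ in $L^2$. These processes are increasing and the limit is continuous, so the convergence is uniform in $t$ in probability. Hence, in probability,
\begin{equation}\label{e:lln}
\frac mN\sum_{s_j\le t}\chi_jw_j^2q(u_j,g_j)\to\cA_t:=\int L_{t\wedge\tau}\dd\nu_1,\qquad
\frac1N\sum_j\chi_jw_jT_j\to\cB_1:=\int L_{1\wedge\tau}\dd\nu_2 .
\end{equation}
In particular, $m\sum_j\chi_jv_j^{-2}=O_P(N)$.

Both $\cA_1$ and $\cB_1$ are a.s.\ positive on $\Omega'$. If $K$ has no zero, this holds because $\nu_l$ has a positive continuous density on $K$. If \eqref{e:KK} holds, then $n\eps^4/N\to0$, so $\nu_l$ is carried by $\cZ$. Lemma \ref{l:lt}(ii) and Fubini's theorem then show that, a.s.\ on $\Omega'$, $L_1(z)>0$ for $\nu_l$-a.e.\ $z\in K'$.

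\emph{Step 3. The limit law.} Put $\xi_j=N^{-1/2}\chi_jw_j(F_{2,j}-4^HF_{1,j})$. By Lemma \ref{l:block}(ii) and \eqref{e:small},
\begin{equation}\label{e:lyap}
\sum_j\E_j\xi_j^4\le C\frac{m^2}{N^2}\sum_j\chi_jv_j^{-4}=O_P(\varkappa_n).
\end{equation}
The other conditions of Subsection \ref{ss:jacod} follow from Lemma \ref{l:block}(ii) and \eqref{e:lln}. So $\sum_j\xi_j\to\sqrt{\cA_1}\,\cN$ stably.

On $\Omega'$ all $\chi_j$ equal one and $I_n=O_P(N)$. The terms containing $T_j$ cancel in $U_2-4^HU_1$. Thus \eqref{e:mart} and \eqref{e:rem} give
\[
N^{-1/2}(U_2-4^HU_1)=\sum_j\xi_j+o_P(1),\qquad N^{-1}U_r=r^{2H}\rho\,\cB_1+o_P(1).
\]
Taking logarithms, we obtain on $\Omega'$
\begin{equation}\label{e:clt}
\sqrt N\,(\widehat H_n-H)\longrightarrow\Sigma\,\cN\quad\text{stably},\qquad\Sigma=\frac{\sqrt{\cA_1}}{4^H|\rho|\,\cB_1\ln4}.
\end{equation}

\emph{Step 4. The standard error.} By \eqref{e:lyap} and Lenglart's inequality, $\sum_j\xi_j^2\to\cA_1$ in probability. On $\Omega'$, the squared Euclidean distance between the vectors $\big(N^{-1/2}w_j(Q_{2,j}-4^{\widehat H_n}Q_{1,j})\big)_j$ and $(\xi_j)_j$ is at most
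\[
\frac CN\sum_{r,j}w_j^2\big(\mu_{r,j}^2+v_j^2e_{r,j}^2\big)+\frac CN\big(4^{\widehat H_n}-4^H\big)^2\sum_jw_j^2Q_{1,j}^2 .
\]
The first sum is $O_\prec\big((n^{-2\gamma}+m^{-1})I_n\big)=o_P(N)$. The second sum is at most $Cm^2\sum_jv_j^{-4}+O_\prec(I_n)=o_P(N^2)$, while $(4^{\widehat H_n}-4^H)^2=O_P(1/N)$. So the distance tends to zero, and $\sqrt N\,S_n\to\Sigma\in(0,\infty)$ in probability on $\Omega'$.

Together with \eqref{e:clt}, this gives $(\widehat H_n-H)/S_n\to\cN$ stably. Since $N_n(K')\le N_n(\cK)\le N$ on $\Omega'$, it also gives the two bounds on $S_n^2N_n(\cK)$. These conclusions do not depend on the subsequence, so they hold for the whole sequence.

Finally, suppose that the zeros in $\cK$ have finite orders, the largest being $k$. They are then finitely many, and in Step 1 the interval $K$ has the same zeros as $\cK$. We have $N_n(K)\asymp n\eps^{1/k}$, so the proof may be run with $N=n\eps^{1/k}$. Near each zero $z$ of order $k$, rescale $x-z$ by $\eps^{1/k}$. This shows that, along the whole sequence, $\nu_{l,n}$ converges to the measure with mass $\int_\R\Phi_l(c_zx^k,g(z))\dd x$ at each such $z$. Then \eqref{e:clt} is \eqref{e:mixed}. \qed

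\section{Proof of Theorem \ref{t:lower}}\label{s:lower}

We reproduce the effect of a change of $\theta$ on the sample by shifting the two noises, and then integrate by parts. The shift acts mainly on $W$ where $\sigma$ is large, and mainly on $V$ near the zeros. Write $\overline N=\overline N_n(K)\ge cn^{3/2-H}$. All constants below are uniform in $|\theta|\le\overline N^{-1/2}$.

\emph{Step 1. Coordinates.} Let $\mathsf W,\mathsf V$ be independent Brownian motions, and let $\mathsf B^\theta$ be the fBm with index $H+\theta$ built from $\mathsf V$ by \eqref{e:mvn}. The model $P_{n,\theta}$ is given by \eqref{e:Y}, with the same $G$, $a$ and $b$, driven by
\[
W_t=n^{-1/2}\mathsf W_{nt},\qquad B_t=n^{-H}\mathsf B^\theta_{nt}.
\]
By Kolmogorov's criterion, $\theta\mapsto\mathsf B^\theta$ is continuously differentiable in $C^\beta[i,i+1]$. The H\"older seminorms of $\mathsf B^\theta$ and $\partial_\theta\mathsf B^\theta$ on $[i,i+1]$, maximized over $\theta$, have Gaussian tails uniformly in $i$. Let $\Xi_i$ be one plus the $\beta$-H\"older seminorm of $\partial_\theta\mathsf B^\theta$ on $[i,i+1]$.

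For $0\le i<n$ put $z_i=(\mathsf V_{i+1}-\mathsf V_i,\mathsf W_{i+1}-\mathsf W_i)$, and let $\nabla_i$ be the gradient in $z_i$. The remaining randomness $\mathcal R$ consists of the Brownian bridges on the unit cells and the past of $\mathsf V$. It is independent of $(z_i)$. The derivative of $\mathsf B^\theta_t$ in the first coordinate of $z_j$ is $h(t-j)$, where
\[
h(t)=c_\theta\big[t_+^p-(t-1)_+^p\big],\qquad p=H+\theta+\tfrac12\in(1,\tfrac32),\qquad c_\theta\asymp1 .
\]
The function $h$ is nondecreasing. The $n\times n$ matrix $\mathsf A_{ij}=h(i-j+1)-h(i-j)$ is lower triangular with nonnegative entries, and
\[
(\mathsf A+\mathsf A^{\top})_{ij}=c_\theta\big(|i-j+1|^p-2|i-j|^p+|i-j-1|^p\big).
\]
This is a multiple of the covariance matrix of fractional Gaussian noise with index $p/2>1/2$, whose spectral density is bounded away from zero. Hence
\begin{equation}\label{e:coerc}
\langle x,\mathsf Ax\rangle\ge c|x|^2,\qquad\|\mathsf A\|\le h(n)\le C/\eps .
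\end{equation}

\emph{Step 2. Estimates on one cell.} Let $\Omega_n$ be the $\mathcal R$-measurable event that, when all $z_i$ are set to zero, the H\"older seminorms of $\mathsf W$ and of all $\mathsf B^\theta$ are at most $\ln n$ on each cell. Then $\pr(\Omega_n)\to1$. Fix $\mathcal R$ in $\Omega_n$, put $\lambda=n^{-1/2}\ln n$, and note that $\lambda/\eps\to0$.

Suppose that $|z_j|\le\ln n+4$ for $j\le i$. Since $\sum_{j\ge0}h'(t-j)=c_\theta p\,t^{p-1}\le C/\eps$, the drivers $n^{-1/2}\mathsf W$ and $n^{-H}\mathsf B^\theta$ have seminorms at most $C\lambda$ on $[i,i+1]$. By Subsection \ref{ss:eq}, the functions
\[
\Gamma_i(u)-1,\quad\text{where }\Gamma_i(u)=J_{t_i}/J_{t_i+u/n},\qquad\text{and}\qquad Y_{t_i+u/n}-Y_{t_i},
\]
as well as their gradients $\nabla_i$, have norms at most $C\lambda$ in $C^\alpha[0,1]$. Define
\[
\widehat{\mathsf A}_{ij}=\int_0^1\Gamma_i(u)h'(u+i-j)\dd u,\qquad
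\mathsf s_i=\frac1\eps\int_0^1\Gamma_i(u)a(Y_{t_i+u/n})\dd u,\qquad
\mathsf d_i=\int_0^1\Gamma_i(u)\dd(\partial_\theta\mathsf B^\theta_{i+u}).
\]
These quantities depend only on $z_0,\dots,z_i$, and they satisfy
\begin{equation}\label{e:cell}
|\widehat{\mathsf A}_{ij}-\mathsf A_{ij}|+|\nabla_i\widehat{\mathsf A}_{ij}|\le C\lambda\mathsf A_{ij},\qquad
\Big|\mathsf s_i-\frac{a(Y_{t_i})}\eps\Big|+|\nabla_i\mathsf s_i|\le\frac{C\lambda}\eps,\qquad
|\mathsf d_i|+|\nabla_i\mathsf d_i|\le C\Xi_i .
\end{equation}

\emph{Step 3. The shift.} Solve the triangular system
\begin{equation}\label{e:system}
\sum_{j\le i}\widehat{\mathsf A}_{ij}\mathsf x_j+\mathsf s_i^2\mathsf x_i=\mathsf d_i
\end{equation}
on any initial segment of indices on which $|z_i|\le\ln n+4$. By \eqref{e:coerc} and \eqref{e:cell}, $\|\widehat{\mathsf A}-\mathsf A\|\le C\lambda/\eps$ on this segment. So $\widehat{\mathsf A}$ is also coercive for large $n$. Multiply \eqref{e:system} by $\mathsf x_i$, sum over the segment and use the Cauchy--Schwarz inequality. This gives
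\begin{equation}\label{e:energy}
\sum_i(1+\mathsf s_i^2)\mathsf x_i^2\le C\sum_i\frac{\Xi_i^2}{1+\mathsf s_i^2}.
\end{equation}
Applying $\nabla_i$ to the $i$-th equation, we get
\[
(\widehat{\mathsf A}_{ii}+\mathsf s_i^2)\nabla_i\mathsf x_i=\nabla_i\mathsf d_i-\sum_{j\le i}(\nabla_i\widehat{\mathsf A}_{ij})\mathsf x_j-2\mathsf s_i\mathsf x_i\nabla_i\mathsf s_i .
\]
Since $\lambda\|\mathsf A\|\le C$, it follows that $\sum_i(1+\mathsf s_i^2)|\nabla_i\mathsf x_i|^2$ also obeys the bound \eqref{e:energy}.

Take smooth $1$-Lipschitz functions $\chi,\widetilde\chi:\R^2\to[0,1]$ such that $\chi=1$ on $\{|z|\le\ln n\}$, $\widetilde\chi=1$ on the support of $\chi$, and $\widetilde\chi$ is supported in $\{|z|\le\ln n+4\}$. Put
\[
\Pi=\prod_{i<n}\chi(z_i),\qquad
\mathsf u_i=(\mathsf x_i,\mathsf s_i\mathsf x_i)\prod_{j\le i}\widetilde\chi(z_j)\1_K(X_{t_j}).
\]
The vector $\mathsf u_i$ depends only on $z_0,\dots,z_i$. It is smooth in $z_i$, because the indicators do not involve $z_i$. By \eqref{e:cell} and the two bounds just obtained,
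\[
\mathcal E:=\sum_i\big(|\mathsf u_i|^2+|\nabla_i\mathsf u_i|^2\big)\le C\sum_{i<n}\frac{\Xi_i^2\,\1_K(X_{t_i})}{1+\sigma^2(X_{t_i})/\eps^2}.
\]
Apply Lemma \ref{l:dens} in the model $\theta$, with $s=0$, $t=t_i$ and $F=\Xi_i^2$. The derivative in $\eta$ of an increment of $\partial_\theta\mathsf B^\theta$ is bounded by its standard deviation, so $|\partial\Xi_i|\le C$. We obtain
\begin{equation}\label{e:fisher}
\E[\1_{\Omega_n}\mathcal E]\le C+C\,\frac{\overline N}n\sum_{1\le i<n}t_i^{-H-\theta}\le C\overline N .
\end{equation}

\emph{Step 4. Integration by parts.} Let $\Psi$ be a smooth function of $(X_{t_1},\dots,X_{t_n})$ with values in $[0,1]$ and support in $K^n$. Where $\Pi\ne0$ and the sample lies in $K^n$, all cutoffs in the $\mathsf u_i$ equal one. There, by \eqref{e:duh} and \eqref{e:system},
\[
\Big(\partial_\theta-\sum_i\mathsf u_i\cdot\nabla_i\Big)Y_{t_l}
=n^{-H}\sum_{i<l}\frac{J_{t_l}}{J_{t_i}}\Big(\mathsf d_i-\sum_{j\le i}\widehat{\mathsf A}_{ij}\mathsf x_j-\mathsf s_i^2\mathsf x_i\Big)=0,\qquad l\le n .
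\]
Thus $\Pi\,\partial_\theta\Psi=\Pi\sum_i\mathsf u_i\cdot\nabla_i\Psi$. Integrating by parts in each $z_i$ gives
\[
\partial_\theta\E[\Pi\Psi\mid\mathcal R]
=\E\Big[\Psi\Pi\sum_i(z_i\cdot\mathsf u_i-\nabla_i\cdot\mathsf u_i)-\Psi\sum_i\mathsf u_i\cdot\nabla_i\Pi\,\Big|\,\mathcal R\Big].
\]
Given $\mathcal R$, the terms $z_i\cdot\mathsf u_i-\nabla_i\cdot\mathsf u_i$ are martingale differences. By the standard bound for a Gaussian divergence, the $i$-th one has second moment at most $\E[|\mathsf u_i|^2+|\nabla_i\mathsf u_i|^2\mid\mathcal R]$. Also $\E\sum_i|\nabla_i\Pi|^2\le n\pr(|z_0|>\ln n)\le C$. So the derivative is at most $C\,\E[\mathcal E\mid\mathcal R]^{1/2}$ in absolute value.

Integrate in $\theta$, average over $\Omega_n$, and use \eqref{e:fisher} together with $\E[\1_{\Omega_n}\Pi]\to1$. This proves \eqref{e:tv} with $\Psi$ in place of the indicator of $A$, uniformly in $\Psi$. Each $X_{t_i}$, $i\ge1$, has a density, so the boundary of $K^n$ is a null set and \eqref{e:tv} follows by approximation. The inequality for estimators follows on taking $A=A_n\cap\{|\widetilde H_n-H|<\theta_n/2\}$.

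\emph{Step 5. Comparison of the sample sizes.} If the zeros in $K$ have finite orders, the largest being $k$, both $N_n(K)$ and $\overline N_n(K)$ are of order $n\eps^{1/k}$. If $\Leb(K\cap\cZ)>0$, both are of order $n$. In general, put $\Upsilon_l(x)=\int_K(1+\sigma^2/x^2)^{-l}$ for $x>0$. Then
\[
x\Upsilon_1'(x)=2\big(\Upsilon_1(x)-\Upsilon_2(x)\big).
\]
If $\Upsilon_2\le\Upsilon_1/3$ held for all small $x$, we would get $\Upsilon_1(x)=O(x^{4/3})$. This contradicts $\Upsilon_1(x)\ge cx$. The ratio of consecutive values of $\eps=n^{1/2-H}$ tends to one, so $\limsup_nN_n(K)/\overline N_n(K)\ge1/3$. \qed

\section{Examples}\label{s:examples}

Suppose that the coefficients are only smooth on an open interval on which $g>0$. Outside any compact subinterval they can be modified so that $\mathbf{(A)}$ holds. Theorems \ref{t:dich} and \ref{t:main} therefore remain valid on the event that the path stays in a compact subinterval up to time $1$.

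\subsection{Example 1}

Consider the linear equation
\[
\mathrm dX_t=(c_0-c_1X_t)\dd t+c_2X_t\dd W_t+c_3\dd B^H_t,\qquad c_2,c_3>0 .
\]
The only zero of $\sigma$ is the origin, and it is simple. On the paths that reach it, $n^{(3-2H)/4}(\widehat H_n-H)$ is asymptotically mixed normal, with conditional variance equal to a constant divided by $L_1(0)$. If $x_0=0$, this covers all paths.

For $H=0.7$ the rate is $n^{0.4}$ on these paths and $n^{0.1}$ on the others. For $H=0.9$ it is $n^{0.3}$ on these paths, and on the others no consistent estimator exists.

\subsection{Example 2}

Add a Brownian perturbation of the growth rate to the fractional Verhulst equation considered in \cite{KS}. With carrying capacity $1$, this gives
\[
\mathrm dX_t=X_t(1-X_t)(c_1\dd t+c_2\dd W_t)+c_3X_t\dd B^H_t,\qquad x_0,c_2,c_3>0,
\]
on the interval $(0,\infty)$. The Brownian coefficient has a simple zero at the carrying capacity. Hence an index $H>3/4$ can be recovered from a population history exactly when the population has reached its carrying capacity during the observation period. The estimator $\widehat H_n$ then converges at rate $n^{(3-2H)/4}$, and $\widehat H_n\pm1.96\,S_n$ is an asymptotic $95\%$ confidence interval.

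\begin{thebibliography}{99}
\bibitem{BL} C. Berzin, J. R. Le\'on, Estimation in models driven by fractional Brownian motion, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 44 (2008), 191--213.
\bibitem{BF} A. Brouste, M. Fukasawa, Local asymptotic normality property for fractional Gaussian noise under high-frequency observations, \emph{Ann. Statist.} 46 (2018), 2045--2061.
\bibitem{Ch} P. Cheridito, Mixed fractional Brownian motion, \emph{Bernoulli} 7 (2001), 913--934.
\bibitem{CK} P. Chigansky, M. Kleptsyna, Estimation of the Hurst parameter from continuous noisy data, arXiv:2205.11092.
\bibitem{CDM} C. H. Chong, T. Delerue, F. Mies, Rate-optimal estimation of mixed semimartingales, \emph{Ann. Statist.} 53 (2025).
\bibitem{DMS} M. Dozzi, Yu. Mishura, G. Shevchenko, Asymptotic behavior of mixed power variations and statistical estimation in mixed models, \emph{Stat. Inference Stoch. Process.} 18 (2015), 151--175.
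\bibitem{FV} P. Friz, N. Victoir, \emph{Multidimensional Stochastic Processes as Rough Paths}, Cambridge University Press, 2010.
\bibitem{GIST} J. Gairing, P. Imkeller, R. Shevchenko, C. A. Tudor, Hurst index estimation in stochastic differential equations driven by fractional Brownian motion, arXiv:1903.02364.
\bibitem{GH} D. Geman, J. Horowitz, Occupation densities, \emph{Ann. Probab.} 8 (1980), 1--67.
\bibitem{Go} E. Gobet, Local asymptotic mixed normality property for elliptic diffusion: a Malliavin calculus approach, \emph{Bernoulli} 7 (2001), 899--912.
\bibitem{GN} J. Guerra, D. Nualart, Stochastic differential equations driven by fractional Brownian motion and standard Brownian motion, \emph{Stoch. Anal. Appl.} 26 (2008), 1053--1075.
\bibitem{Ja} J. Jacod, On continuous conditional Gaussian martingales and stable convergence in law, \emph{S\'eminaire de Probabilit\'es XXXI}, Lecture Notes in Math. 1655, Springer, 1997, 232--246.
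\bibitem{Ku} K. Kubilius, The existence and uniqueness of the solution of an integral equation driven by a $p$-semimartingale of special type, \emph{Stochastic Process. Appl.} 98 (2002), 289--315.
\bibitem{KS} K. Kubilius, V. Skorniakov, On some estimators of the Hurst index of the solution of SDE driven by a fractional Brownian motion, arXiv:1507.07180.
\bibitem{LAN} Local asymptotic normality for mixed fractional Brownian motion with $0<H<3/4$, preprint, arXiv:2512.24042.
\bibitem{Re} M. Rei\ss, Asymptotic equivalence for inference on the volatility from noisy observations, \emph{Ann. Statist.} 39 (2011), 772--802.
\end{thebibliography}

\end{document}
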